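# Root-$m$ Accuracy and Frequentist Coverage of Dirichlet Process Mixture Input Models in Stochastic Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Li, Wu and Zhang model simulation inputs by Dirichlet process mixtures (DPM) with Gamma, Gaussian or Beta kernels, and prove weak posterior consistency under conditions on the true density. We make their theorem quantitative without assuming that a density exists. Given $m$ observations from any distribution with a finite moment of some positive order, the posterior contracts at rate $m^{-1/2}$, up to logarithms, over compactly supported test functions of Hölder order $a>3/2$. If the distribution also gives no mass to some interval, the posterior can be coupled with the Bayesian bootstrap up to an error $o(m^{-1/2})$. The credible interval for a smooth system response then has exact asymptotic frequentist coverage. Both bounds hold uniformly over deterministic data sets. The threshold $3/2$ is sharp: below it the rate deteriorates polynomially and coverage can tend to zero, even at a continuous density.

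**Keywords:** Dirichlet process mixtures, input uncertainty, posterior contraction, Bernstein–von Mises theorem, Bayesian bootstrap

## 1 Introduction

The input distributions of a simulation are usually estimated from data, and the estimation error carries over to the simulated performance. Xie, Li, Wu and Zhang [22] measure this error by drawing input models from a DPM posterior, simulating at each draw, and reporting a percentile credible interval (CrI). Their Theorem 1 gives weak posterior consistency for three kernels, under continuity, entropy or moment conditions on the true density. Their Theorem 2 deduces that the CrI shrinks to the true mean response. Neither theorem gives a rate in the sample size $m$, or says how often the CrI contains the true response.

The consistency theory for DPM rests on Schwartz's Kullback–Leibler condition [18], which is verified for various kernels in [7, 20, 21]. Bariletto and Walker [1] recently obtained Hellinger consistency for Gaussian location mixtures from this condition and a logarithmic moment. For Beta and Gamma mixtures with a common precision, Rousseau [16] and Bochkina and Rousseau [2] obtain density estimation rates. These rates require a smooth density and are polynomially slower than $m^{-1/2}$. In Wasserstein metrics, Chae, De Blasi and Walker [4] obtain a rate close to $m^{-2/5}$ for Gaussian location mixtures with a tuned bandwidth.

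Coverage calls for a Bernstein–von Mises theorem. Rivoirard and Rousseau [14] and Castillo and Rousseau [3] give general criteria and apply them to series, histogram and Gaussian process priors. Franssen, Nguyen and van der Vaart [6] treat a finite-dimensional kernel parameter in mixture models. Yiu, Fong, Holmes and Rousseau [23] obtain valid intervals by correcting the posterior with the Bayesian bootstrap [17]. We study the uncorrected posterior under the priors of [22], in which each component has its own location and precision.

Our contributions are as follows.

1. We prove a contraction rate of $m^{-1/2}$, up to logarithms, in seminorms that generate the weak topology. It holds for all three kernels, at every distribution covered by Theorem 1 of [22], and also at discrete, singular and heavy-tailed distributions. Weak consistency at every distribution is a by-product.
2. When the support of the input distribution omits an interval, we prove that the posterior agrees to first order with the Bayesian bootstrap. This removes the logarithms and gives exact asymptotic coverage for smooth responses.
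3. We show that the required smoothness of the test functions cannot be lowered.

The proofs compare the posterior directly with the empirical distribution. The main step is a posterior version of Lindsay's optimality condition for mixture likelihoods [11], derived from Sethuraman's identity [19]. We also use the moment matching technique and the leave-one-out bound of Ghosal and van der Vaart [8, 9], and posterior integration by parts, which Rosa [15] has used to prove Bernstein–von Mises theorems for other priors.

Section 2 states the results and Section 3 concludes. The proofs are in the appendices.

## 2 Asymptotic Theory for the Bayesian Nonparametric Framework

Let $F^c$ be the true input distribution, $\mathbf X_m=(x_1,\dots,x_m)$ the data, and $P_m$ their empirical distribution. We write $P\phi=\int\phi\,dP$.

### 2.1 Input Modeling by Dirichlet Process Mixtures

We parametrize each kernel $H_\psi$, with density $h(x|\psi)$, by its mean and a precision: $\psi=(u,\kappa)\in\Psi=\mathfrak X\times(0,\infty)$. The input model $F$ has density
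$$f(x)=\int h(x|\psi)\,G(d\psi),\qquad G\sim DP(\alpha,G_0),$$
with $\alpha>0$ fixed. In these coordinates, the base distributions $G_0$ of [22] have the following densities $g_0$.

| Kernel $H_\psi$ | $\mathfrak X$ | $v(x)$ | $g_0(u,\kappa)$, up to a constant |
|---|---|---|---|
| $\mathcal N(u,1/\kappa)$ | $\mathbb R$ | $1$ | $\kappa^{(v_0-1)/2}e^{-\kappa\{\sigma_0^2+m_0(u-u_0)^2\}/2}$ |
| Gamma, shape $\kappa u$, rate $\kappa$ | $(0,\infty)$ | $x$ | $u^{-r}e^{-\theta\kappa u-s/u}$ |
| Beta$(\kappa u,\kappa(1-u))$ | $(0,1)$ | $x(1-x)$ | $\kappa e^{-\kappa\{\lambda_1u+\lambda_2(1-u)\}}\mathrm B(\kappa u,\kappa(1-u))^{-\lambda_0}$ |

All hyper-parameters except $u_0$ are positive. For the Beta kernel we assume $e^{-\lambda_1/\lambda_0}+e^{-\lambda_2/\lambda_0}<1$, which is the condition for $G_0$ to be proper.

Let $\psi_i$ be the latent parameter of $x_i$. Given $\psi_1,\dots,\psi_m$, the posterior has the standard representation [10, Chapters 4–5]
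$$G=VG'+(1-V)\sum_{i=1}^m W_i\delta_{\psi_i},\tag{1}$$
where $V\sim\mathrm{Beta}(\alpha,m)$, $G'\sim DP(\alpha,G_0)$ and $W\sim\mathrm{Dirichlet}(1,\dots,1)$ are independent. Using the same weights, set $\mathbb B_m=\sum_iW_i\delta_{x_i}$. This is a Bayesian bootstrap draw coupled with $F$.

### 2.2 Posterior Consistency and Contraction of Input Models

For $a\in(1,2]$ and an interval $K$, define
$$\|\phi\|_a=\|\phi\|_\infty+\|\phi'\|_\infty+\sup_{x\ne y}\frac{|\phi'(x)-\phi'(y)|}{|x-y|^{a-1}},$$
$$\rho_{a,K}(P,Q)=\sup\{|P\phi-Q\phi|:\ \|\phi\|_a\le1,\ \operatorname{supp}\phi\subset K\}.$$
As $K$ ranges over the compact subintervals of $\mathfrak X$, these pseudometrics generate the weak topology on distributions on $\mathfrak X$. For a fixed $R\ge1$, put
$$\mathfrak X_m=\{x\in\mathfrak X:|x|+1/v(x)\le m^R\}.$$

**Theorem 1.** *Consider any of the three priors. Fix $a\in(3/2,2]$, $R\ge1$ and a compact interval $K\subset\mathfrak X$.*

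*(i) If $P_m$ converges weakly to a distribution $F^c$ on $\mathfrak X$, then the posterior probability of each weak neighborhood of $F^c$ tends to one. In particular, the posterior is weakly consistent at every distribution on $\mathfrak X$.*

*(ii) There is a constant $C$ such that, for all $m\ge3$ and all data sets contained in $\mathfrak X_m$,*
$$\mathrm E[\rho_{a,K}(F,\mathbb B_m)\mid\mathbf X_m]\le Cm^{-1/2}(\log m)^C.$$

*(iii) For each nonempty open interval $I\subset\mathfrak X$ there is a constant $C$ such that, for all $m\ge3$ and all data sets contained in $\mathfrak X_m\setminus I$,*
$$\mathrm E[\rho_{a,K}(F,\mathbb B_m)\mid\mathbf X_m]\le Cm^{-1/2}(\log m)^{-(2a-3)/4}.$$

The proof is in Appendices A and B. Suppose that the data are i.i.d. from $F^c$ and
$$\int(|x|+1/v(x))^\eta\,dF^c(x)<\infty\quad\text{for some }\eta>0.\tag{2}$$
By the Borel–Cantelli lemma, the data then lie in $\mathfrak X_m$ for all large $m$, almost surely, with $R=\max(1,1/\eta)$. Since $\rho_{a,K}(\mathbb B_m,F^c)=O_p(m^{-1/2})$, part (ii) gives contraction at $F^c$ at the parametric rate up to logarithms.

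Each of the three sets of hypotheses in Theorem 1 of [22] implies (2). Part (iii) covers the Pareto, shifted Gamma and shifted Weibull inputs that [22] studies numerically as violations of its hypotheses.

If $F^c$ has compact support in $\mathfrak X$, the test functions need not have compact support. Take a smooth function $0\le\xi\le1$ that equals one on the support of $F^c$ and vanishes outside a compact interval $K\subset\mathfrak X$. For $P=F^c$ or $P=\mathbb B_m$ we have $F(1-\xi)=P\xi-F\xi$. Writing $\phi=\xi\phi+(1-\xi)\phi$ gives
$$\rho_{a,\mathbb R}(F,P)\le C\rho_{a,K}(F,P).\tag{3}$$
This applies to every distribution on a bounded interval if the Beta kernel is scaled to a slightly larger interval.

### 2.3 Asymptotic Coverage of the CrI

Let $\mu(F)$ be the system mean response and $\mu^c=\mu(F^c)$. Draw $\widetilde F^{(1)},\dots,\widetilde F^{(B)}$ independently from the posterior, and let $\bar Y_b$ be the average of $n_b$ independent replications at $\widetilde F^{(b)}$. As in [22], assume that, given $\widetilde F^{(b)}$, this average has mean $\mu(\widetilde F^{(b)})$ and variance at most $C_\sigma^2/n_b$. The interval is
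$$\mathrm{CrI}=[\bar Y_{(\lceil\alpha^*B/2\rceil)},\ \bar Y_{(\lceil(1-\alpha^*/2)B\rceil)}].$$

**Theorem 2.** *Let the data be i.i.d. from $F^c$, let $a\in(3/2,2]$, and suppose that the following conditions hold.*

1. *$F^c$ satisfies (2) and gives no mass to some nonempty open subinterval of $\mathfrak X$.*
2. *For some compact interval $K\subset\mathfrak X$ and some $\phi$ supported in $K$, with $\|\phi\|_a<\infty$ and $\tau^2=\mathrm{Var}_{F^c}\phi>0$,*
$$\mu(F)=\mu^c+(F-F^c)\phi+o(\rho_{a,K}(F,F^c)).$$
*If $F^c$ has compact support in $\mathfrak X$, then $K=\mathbb R$ is also allowed.*
3. *$B\to\infty$ and $\min_bn_b/m\to\infty$ as $m\to\infty$.*

*Put $\hat\mu_m=\mu^c+(P_m-F^c)\phi$. Then the posterior law of $\sqrt m(\mu(F)-\hat\mu_m)$ converges weakly to $\mathcal N(0,\tau^2)$ in probability. For $\gamma\in(0,1)$,*
$$\bar Y_{(\lceil\gamma B\rceil)}=\hat\mu_m+\Phi^{-1}(\gamma)\,\tau m^{-1/2}+o_p(m^{-1/2}),$$
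*and $\mathrm P(\mu^c\in\mathrm{CrI})\to1-\alpha^*$.*

For an example, take an initially empty $M/G/1$ queue with arrival rate $\lambda$. The probability that the $n$th departure leaves at most $k$ customers behind is a polynomial in finitely many of the integrals $\int x^je^{-\lambda x}dF(x)$. With the Gamma kernel, it has the expansion in Condition 2 at every service time distribution with compact support in $(0,\infty)$.

### 2.4 Sharpness of the Smoothness Condition

**Theorem 3.** *Consider any of the three priors. Let $1<a<3/2$ and $a/3<\beta<1/2$. There are a distribution $F^c$ with a continuous density and a function $\phi$, both compactly supported in $\mathfrak X$, such that $\|\phi\|_a<\infty$, $\mathrm{Var}_{F^c}\phi>0$, and*
$$\mathrm P(F\phi-F^c\phi\ge m^{-\beta}\mid\mathbf X_m)\to1\quad\text{almost surely.}$$
*For the response $\mu(F)=F\phi$, under Condition 3 of Theorem 2, $\mathrm P(\mu^c\in\mathrm{CrI})\to0$.*

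Theorems 2 and 3 are proved in Appendix C.

## 3 Conclusions

For smooth responses, the DPM input models of [22] attain the parametric rate up to logarithms, however irregular the input distribution is. When the support has a gap, their credible intervals are asymptotically exact confidence intervals. For rougher responses, a consistent posterior can give intervals with vanishing coverage.

We have not settled the case $a=3/2$, or whether the logarithms in Theorem 1(ii) are needed at distributions with full support. We also do not treat a hyper-prior on $\alpha$, or test functions without compact support when $F^c$ lacks compact support. The gain in Theorem 1(iii) is only logarithmic, so the normal approximation may be reached slowly.

## A Appendix: Kernels and Latent Components

In Appendices A and B the data are fixed, $\mathrm E$ and $\mathrm P$ refer to the posterior, $m$ is large, and $L=\log m$. Positive constants $c,C$ may change from line to line. They never depend on $m$, the data or the test function.

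### A.1 Properties of the kernels

Let $\vartheta'=1/v$, $d(u,x)=\int_u^x(t-u)v(t)^{-1}dt$ and $z(t)=t^te^{-t}/\Gamma(t)$. Then
$$h(x|\psi)=Z(\psi)\,e^{-\kappa d(u,x)}/v(x),\tag{4}$$
where, in the order of the table, $Z$ equals $\sqrt{\kappa/2\pi}$, $z(\kappa u)$, or $z(\kappa u)z(\kappa(1-u))/z(\kappa)$. The function $z$ is increasing and $z(t)\le Ct$. Moreover,
$$d(u,x)=d(u,u')+d(u',x)+(u'-u)\{\vartheta(x)-\vartheta(u')\}.\tag{5}$$
Thus the functions $d(u,\cdot)$ lie in a fixed three-dimensional space containing the constants.

The following estimates are uniform over $\kappa\ge1$ and $u$ in a compact subset of $\mathfrak X$. We have $Z\asymp\sqrt\kappa$, and the fourth central moment of $H_\psi$ is $O(\kappa^{-2})$. For $x$ in a compact set, $d(u,x)\asymp(x-u)^2$. For all $x$,
$$|\vartheta(x)-\vartheta(u)|\le C\{1+d(u,x)\},$$
and $d(u,x)\to\infty$ as $x$ approaches either end of $\mathfrak X$.

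Put $D_1=\kappa^{-1}\partial_u$, $D_2=-\partial_\kappa$ and $s_j=D_j\log h$. The scores $s_j$ have mean zero under $H_\psi$. Since $(\log z)'(t)=O(t^{-1})$ and $(\log z)''(t)=O(t^{-2})$,
$$s_1=\vartheta(x)-\vartheta(u)+O(\kappa^{-1}),\qquad s_2=d(u,x)+O(\kappa^{-1}),\qquad D_js_j=O(\kappa^{-j}),\tag{6}$$
where the $O$-terms do not depend on $x$. Also,
$$e^{-C\kappa}\le g_0\le Ce^{-c\kappa},\qquad|D_j\log g_0|\le C.\tag{7}$$
For the Beta kernel, (7) follows from Stirling's formula and
$$-\lambda_0\{u\log u+(1-u)\log(1-u)\}-\lambda_1u-\lambda_2(1-u)\le\lambda_0\log(e^{-\lambda_1/\lambda_0}+e^{-\lambda_2/\lambda_0})<0.$$

Under $\mathrm P_x$, let $U_N$ be the average of the first $N$ terms of an i.i.d. sequence with law $\mathcal N(x,1)$, Poisson$(x)$ or Bernoulli$(x)$, according to the kernel. The kernels are the conjugate priors for these laws [5]. Hence
$$h(x|\psi)\,\mathrm E_xg(U_N)=\int g(y)\,h(x|\psi\oplus_Ny)\,M_{\psi,N}(dy),\qquad \psi\oplus_Ny=\Big(\frac{\kappa u+Ny}{\kappa+N},\kappa+N\Big),\tag{8}$$
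where $M_{\psi,N}$ is the law of $U_N$ when $x\sim H_\psi$.

For fixed $\delta>0$, Chernoff's bound gives $\mathrm P_x(|U_N-x|\ge\delta)\le2e^{-cN}$ uniformly for $x$ in a compact set. By stochastic monotonicity, $\mathrm P_x(U_N\in A)\le2e^{-cN}$ for a fixed compact interval $A\subset\mathfrak X$ and all $x$ at distance at least $\delta$ from $A$.

### A.2 Properties of the posterior

Given $G$, the $\psi_i$ are independent with laws $h(x_i|\psi)G(d\psi)/f(x_i)$. For a function $k(x,\psi)$, define
$$\Lambda(k)=\frac1m\sum_i\mathrm E[k(x_i,\psi_i)\mid G].$$
Suppose that $k$ takes values in a Hilbert space, and write $k_i=k(x_i,\psi_i)$. Conditional independence and the Dirichlet covariance formula give
$$\mathrm E\Big\|\frac1m\sum_ik_i-\Lambda(k)\Big\|^2\le\frac{\mathrm E\Lambda(\|k\|^2)}m,\qquad \mathrm E\Big\|\sum_i\Big(W_i-\frac1m\Big)k_i\Big\|^2\le\frac{\mathrm E\Lambda(\|k\|^2)}m.\tag{9}$$
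Together with (1), this shows that a bounded function $b(\psi)$ satisfies
$$|\mathrm E\Lambda(b)-\mathrm EGb|\le\frac{C\|b\|_\infty}m,\qquad\mathrm E|\Lambda(b)-Gb|\le2\sqrt{\frac{\mathrm E\Lambda(b^2)}m}+\frac{C\|b\|_\infty}m.\tag{10}$$

Let $h_0=\int h\,dG_0$. The quantity $\mathrm E[1/f(x_i)]$ is the reciprocal of the predictive density at $x_i$ given the other observations. That density is at least $\alpha h_0(x_i)/(\alpha+m-1)$, so
$$\mathrm E[h_0(x_i)/f(x_i)]\le Cm.\tag{11}$$
Consequently the event
$$\Omega=\{h(x_i|\psi_i)\ge m^{-5}h_0(x_i)\text{ for all }i\}$$
has probability at least $1-Cm^{-3}$.

Let $\mathcal C$ be the partition of $\{1,\dots,m\}$ into clusters with equal $\psi_i$. By [12], the joint posterior of $\mathcal C$ and the cluster parameters is proportional to
$$\prod_{A\in\mathcal C}\Big\{\alpha(|A|-1)!\,\prod_{i\in A}h(x_i|\psi_A)\,G_0(d\psi_A)\Big\}.\tag{12}$$

### A.3 Wide and narrow components

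Let $K_j$ be the closed $j\delta$-neighborhood of $K$, with $\delta>0$ so small that $K_4\subset\mathfrak X$. On $K_2$ we have $|\partial_x\log h|\le C+C\kappa(1+|u|)$. We can therefore fix $\epsilon\in(0,1)$ such that
$$\max_{K_2}h(\cdot|\psi)\le C\sqrt m\,\min_{K_2}h(\cdot|\psi)\quad\text{whenever}\quad\kappa(1+|u|)\le2\epsilon L\max_{t\in K_3}(1+|t|).\tag{13}$$
Let $N_0$ be the power of two in $[L^2,2L^2)$. The sets of wide and narrow parameters are
$$\mathcal W=\{\psi:\kappa\le N_0,\ \max_Kh(\cdot|\psi)\ge m^{-6}\},\qquad\mathcal S=K_4\times[\epsilon L,\infty).$$
Put $\underline h(x)=\min\{h(x|\psi):\psi\in K_4\times[1,2]\}$, so that $h_0\ge c\underline h$.

**Lemma 4.**

*(a) If $u\notin K_3$ and $x\in K_2$, then $h(x|\psi)\le Ce^{-c\kappa(1+|u|)}$.*

*(b) If $\psi\notin\mathcal W$, then either $\max_Kh(\cdot|\psi)<m^{-6}$ or $\psi\in K_3\times(N_0,\infty)$. If $\psi\in\mathcal W$ and $y\in K_1$, then $\kappa(1+|u|)\le CL^2$ and $\psi\oplus_{N_0}y\in K_3\times(N_0,2N_0]$.*

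*(c) For $\psi\in\mathcal S$ and all $x$, $h(x|\psi)\le C\sqrt\kappa\,e^{-\kappa d(u,x)/2}\underline h(x)$. There is a fixed compact interval $J_0$, with $K_4\subset J_0\subset\mathfrak X$, such that*
$$\kappa\{1+d(u,x)\}^2h(x|\psi)\le m^{-5}h_0(x)\qquad(\psi\in\mathcal S,\ x\notin J_0).$$

*(d) On $\Omega$, if $\psi_i\in\mathcal S$, then $x_i\in J_0$ and $\kappa_i(x_i-u_i)^2\le C(L+\log\kappa_i)$.*

**Proof of Lemma 4.** (a) Let $x'$ lie in the middle third of the component of $K_3\setminus K_2$ on the side of $u$. Then
$$d(u,x)-d(u,x')=\int_x^{x'}\frac{u-t}{v(t)}\,dt\ge c(1+|u|).$$
Hence $h(x|\psi)\le Ce^{-c\kappa(1+|u|)}h(x'|\psi)$, and we integrate over $x'$.

(b) Suppose that $u\notin K_3$ and $\max_Kh\ge m^{-6}$. By (a), $\kappa(1+|u|)\le CL$. So $\psi\in\mathcal W$, and the mean of $\psi\oplus_{N_0}y$ is $y+O(1/L)$. If $u\in K_3$, that mean lies in $K_3$ by convexity.

(c) By (5), $\underline h(x)\ge ce^{-Cd(u,x)}/v(x)$ for $u\in K_4$. This gives the first bound. For the second, choose $J_0$ so that $d(u,x)\ge24/\epsilon$ for $u\in K_4$ and $x\notin J_0$. The left side is then at most $Ce^{-\kappa d/4}h_0\le Cm^{-6}h_0$.

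(d) This follows from (c) and the definition of $\Omega$. ∎

Part (a), applied to an interval containing the data, together with (4) and (7), also shows that the marginal likelihood is finite. The posterior is therefore defined for every data set in $\mathfrak X$.

For a measure $\nu$ on $\Psi$, write $f_\nu=\int h\,d\nu$.

**Lemma 5.** *Let $\mathcal B\subset\mathcal U\subset\Psi$ and $S\subset\mathfrak X$, and let $e\ge0$ be a function on $S$. Assume the following.*

*(a) There are functions $\tilde h_\psi$, $\psi\in\mathcal B$, in a fixed $n$-dimensional space, with bounded measurable coefficients, such that $|h(x|\psi)-\tilde h_\psi(x)|\le h(x|\psi)/m+e(x)$ on $S$.*

*(b) For each $\psi\in\mathcal B$, there is a subset of $\mathcal U$ of $G_0$-measure at least $e^{-\lambda}$ on which $h(x|\cdot)\ge(1-1/m)h(x|\psi)$ for all $x\in S$.*

*Let $\nu$ be a subprobability measure on $\mathcal B$, and let $G'$ be a Dirichlet process with parameter measure $\alpha G_0|_{\mathcal U}$. Then $f_{G'}(x)\ge(1-4/m)f_\nu(x)-2e(x)$ for all $x\in S$, with probability at least $\exp\{-Cn(\lambda+\log(mn))\}$.*

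**Proof of Lemma 5.** By Carathéodory's theorem, there is a measure $\nu'$ with $n'\le n+1$ atoms in $\mathcal B$ that has the same mass and the same integral of $\tilde h_\psi$ as $\nu$. By (a), $f_{\nu'}(x)\ge(1-2/m)f_\nu(x)-2e(x)$. Let $w_1,\dots,w_{n'}$ be its weights, and put $w_0=0$.

Since $G_0$ has no atoms, the sets that (b) assigns to these atoms contain disjoint subsets $A_j$ of measure $e^{-\lambda}/(2n')$. The rest $A_0$ of $\mathcal U$ has measure at least $e^{-\lambda}/2$. Write $G'(A_j)=\gamma_j/\sum_l\gamma_l$ with independent $\gamma_j\sim\mathrm{Gamma}(\alpha G_0(A_j),1)$, and put $\eta=1/\{m(n'+1)\}$. The Gamma density gives
$$\Pr(w_j\le\gamma_j\le w_j+\eta)\ge cG_0(A_j)\eta^{\alpha+1}.$$
When all these events occur, $G'(A_j)\ge(1-1/m)w_j$ for each $j$, and hence $f_{G'}\ge(1-1/m)^2f_{\nu'}$ on $S$. ∎

Let $S_t$ be the sum of $\kappa_A^t$ over the clusters $A$ with $\psi_A\in\mathcal S$.

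**Lemma 6.** *We have $\mathrm ES_1\le CmL$, and $\mathrm ES_t\le CL^2m^{(1+2t)/3}$ for $0\le t\le1$.*

**Proof of Lemma 6.** Condition on $\mathcal C$ and take a cluster of size $n$. By (12), (7) and Lemma 4(c), the density of its parameter on $\mathcal S$ is at most $C^n\kappa^{n/2}e^{-c\kappa}$. This is at most $e^{-c\kappa/2}$ for $\kappa\ge C'nL$, with $C'$ large. The cluster thus contributes at most $CnL$ to $\mathrm E[S_1|\mathcal C]$, which proves the first bound.

Next, cover $K_4\times[\epsilon L,m^{2/3}]$ by $O(m^{1/3})$ disjoint cells $\mathcal B=I'\times[N,2N)$, with $N=2^j\epsilon L$, $I'\subset K_4$ and $|I'|\asymp N^{-1/2}$. Fix a cell and condition on $T=\{i:\psi_i\in\mathcal B\}$, assumed nonempty. By (12), $(\psi_i)_{i\in T}$ follows the DPM posterior for the data $(x_i)_{i\in T}$, with base distribution $G_0(\cdot|\mathcal B)$ and dispersion $\beta=\alpha G_0(\mathcal B)$.

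Let $M_\beta$ be the marginal likelihood in this model, and let $M^*$ be the supremum of the likelihood over mixing distributions on $\mathcal B$. Let $n_{\mathcal B}$ be the number of clusters in $\mathcal B$. With rising factorials, (12) gives
$$\mathrm E[(\alpha/\beta)^{n_{\mathcal B}}\mid T]=\frac{\alpha^{[|T|]}M_\alpha}{\beta^{[|T|]}M_\beta}\le\frac\alpha\beta\,(em)^\alpha\frac{M^*}{M_\beta}.\tag{14}$$

Call $T$ close if all $x_i$, $i\in T$, lie in $J_0$ and within $C\sqrt{L/N}$ of $I'$. On $\Omega$, every $T$ is close by Lemma 4(d). For close $T$, we have $\kappa d(u,x_i)\le CL$ throughout $\mathcal B$.

Replace the exponential in (4) by its Taylor polynomial of degree $\lceil C'L\rceil$. By (5), this verifies Lemma 5(a) with $n=O(L^2)$ and no additive error. By (6) and (7), Lemma 5(b) holds with $\mathcal U=\mathcal B$ and $\lambda=O(N)$. Hence $M_\beta\ge e^{-CL^2N}M^*$. Since $\alpha/\beta\ge e^{cN}$, Jensen's inequality in (14) gives $\mathrm E[n_{\mathcal B}|T]\le CL^2$.

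The expected number of clusters in all the cells is therefore at most $CL^2m^{1/3}+m\mathrm P(\Omega^c)$. To finish, use
$$\kappa^t\le m^{2t/3}1\{\kappa\le m^{2/3}\}+m^{2(t-1)/3}\kappa.\qquad∎$$

**Lemma 7.** *Let $j\in\{1,2\}$ and $0\le t\le(j-1)/2$. Let $\xi$ be a $C^1$ function on $\Psi$ with compact support in $\mathcal S$ and $|\xi|+|D_j\xi|\le\kappa^t$. Then $T=\sum_i\xi(\psi_i)s_j(x_i,\psi_i)$ satisfies*
$$|\mathrm E[T|\mathcal C]|\le C\,\mathrm E[S_t|\mathcal C],\qquad\mathrm E\,\mathrm{Var}(T|\mathcal C)\le C\,\mathrm ES_{2t}+CmL^{2t-j}.$$

**Proof of Lemma 7.** Given $\mathcal C$, the cluster parameters are independent. Fix a cluster $A$, and put $\sigma=\sum_{i\in A}s_j(x_i,\psi)$ and $\gamma=D_j\log g_0$. The density $\pi$ of its parameter satisfies $D_j\pi=(\sigma+\gamma)\pi$. Since $D_j$ is divergence free, integration by parts gives
$$\pi(\xi\sigma)=-\pi(D_j\xi+\gamma\xi),\qquad\pi(\xi^2\sigma^2)=-\pi\{\xi\sigma(2D_j\xi+\gamma\xi)\}-\pi(\xi^2D_j\sigma).$$
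The second identity implies
$$\pi(\xi^2\sigma^2)\le\pi\{(2D_j\xi+\gamma\xi)^2\}+2\pi(\xi^2|D_j\sigma|).$$
Now use $|\gamma|\le C$ and $|D_j\sigma|\le C|A|\kappa^{-j}$, and sum over the clusters. ∎

## B Appendix: Posterior Contraction of DPM Input Models

### B.1 Adding one component

**Lemma 8.** *Let $J\subset\mathfrak X$ be a compact interval. There is a random variable $\mathcal R\ge0$ with $\mathrm E\mathcal R\le1$ such that the following hold, with $t_N=(L+N+\mathcal R)/m$.*

*(a) For $0<t\le1/2$, $P_m[1_J\min(1,t/f)]\le C(t+t_1)$.*

*(b) Let $N\ge1$. Let $Q$ be a measure on a space with a measurable map $\psi'$ into $J\times[1,2N]$, and suppose that $\int h(\cdot|\psi')dQ\le f$. For each bounded $g\ge0$ on that space,*
$$P_m\Big[\frac{1_J}f\int g\,h(\cdot|\psi')\,dQ\Big]\le\int g\,dQ+C\|g\|_{L^2(Q)}\big(N^{1/4}t_N^{1/2}+t_N\big)+C\|g\|_\infty t_1.$$

**Proof of Lemma 8.** Under the prior, $G$ has the same law as $(1-t)G+t\delta_\psi$, where $t\sim\mathrm{Beta}(1,\alpha)$, $\psi\sim G_0$ and $G$ are independent [19]. Therefore
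$$\mathcal I=\iint\prod_i\Big\{1-t+t\frac{h(x_i|\psi)}{f(x_i)}\Big\}\,\alpha(1-t)^{\alpha-1}dt\,G_0(d\psi)$$
has posterior mean one. Set $\mathcal R=\max(\log\mathcal I,0)$.

Fix $t\in(0,1/2]$ and $\psi\in J\times[1,2N]$. Restrict the integral to a box at $(t,u,\kappa)$ with sides of order $1/m$, $1/(m\kappa)$ and $1/m$. By (6), $\log h(x|\cdot)$ varies by $O(1/m)$ on the box when $x\in J$. By (7), the box has probability at least $e^{-C(L+N)}$. Hence, simultaneously for all such $t$ and $\psi$,
$$P_m\log\{1-t+t1_Jh(\cdot|\psi)/f\}\le Ct_N.\tag{15}$$
For (a), take $\kappa=1$, so that $h\ge c$ on $J$, and use $1-t+ty\ge(1-t)(1+ty)$ for $y\ge0$.

For (b), note that $Q$ has mass at most one. The claim is trivial if $t_1>1/2$. Otherwise let $J'=\{x\in J:f(x)\ge t_1\}$. Part (a) with $t=t_1$ gives
$$P_m(J\setminus J')\le Ct_1,\qquad P_m[1_{J'}/f]\le C.$$
The points in $J\setminus J'$ thus contribute at most $C\|g\|_\infty t_1$.

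Put $R_\psi=1_{J'}h(\cdot|\psi)/f$ and $V_\psi=1+P_mR_\psi^2$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, (15) gives $P_mR_\psi-1\le tV_\psi+Ct_N/t$. Optimizing over $t\le1/2$, we obtain
$$P_mR_\psi-1\le C\{(t_NV_\psi)^{1/2}+t_N\}.$$
Because $h(\cdot|\psi')\le C\sqrt N$ on $J$,
$$\int V_{\psi'}\,dQ\le1+C\sqrt N\,P_m[1_{J'}/f]\le C\sqrt N.$$
Multiply the bound on $P_mR_{\psi'}-1$ by $g$, integrate, and apply the Cauchy–Schwarz inequality. ∎

Fix compact intervals $J_0\subset J_1\subset J\subset\mathfrak X$, each in the interior of the next. Put
$$\varepsilon_m=m^{-1/2}L^{-(2a-3)/4},\qquad\omega(x,\psi)=\kappa^{-a/2}\{1+\kappa d(u,x)\}.$$
Call a measurable function $q(x,\psi)$ *admissible* if $0\le q\le\omega$ and, on $J$, $q(\cdot,\psi)=q_1+\kappa^{1-a/2}q_2$, where $q_1$ and $q_2$ have Hölder norms at most one, of orders $a$ and $2$ respectively. For a measure $Q$ on $\Psi$, with mass $|Q|$, define
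$$\Delta_Q(q)=P_m\Big[\frac1f\int q(\cdot,\psi)h(\cdot|\psi)\,Q(d\psi)\Big]-\int H_\psi q(\cdot,\psi)\,Q(d\psi).$$

**Lemma 9.** *There is a function $0\le b(\psi)\le C\kappa^{-a/2}$, depending on $\psi$ only through $\lceil\log_2\kappa\rceil$, with the following property. Let $Q$ be a measure on $K_4\times[\epsilon L,2m^2]$, which may depend on $G$, with $f_Q\le f$. Then $\Delta_Q(q+b)\le\mathcal E$ for all admissible $q$, where $\mathcal E\ge0$ and*
$$\mathrm E\mathcal E\le C\varepsilon_m(\mathrm E|Q|)^{1/2}+CL^2m^{1-a}.$$

**Proof of Lemma 9.** Fix $\psi$. Let $p$ be the product of $q(\cdot,\psi)$ and a fixed smooth cutoff, with values in $[0,1]$, that equals one on $J_0$ and vanishes outside $J_1$. If $N\ge\kappa$ and $U$ has mean $y$ and variance at most $2(1+|y|)/N$, then
$$|\mathrm Ep(U)-p(y)|\le C_1N^{-a/2}.\tag{16}$$
For $y\in J$ this follows from Taylor's theorem. For $y\notin J$ it follows from $p(y)=0$, $\|p\|_\infty\le C\kappa^{1-a/2}$ and Chebyshev's inequality.

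Let $M$ be a large power of two. Put $N(\psi)=M2^{\lceil\log_2\kappa\rceil}$, and let $N_*$ be its value at $\kappa=2m^2$. Below, $N$ ranges over powers of two.

By sufficiency, the law of $U_{N/2}$ given $U_N=y$ does not depend on $x$. Its mean is $y$, and its variance is $1/N$, $y/N$ or $y(1-y)/(N-1)$. Define $g_{N(\psi)}=p$ and
$$g_N(y)=p(y)-\mathrm E[p(U_{N/2})\mid U_N=y]+C_1N^{-a/2}\qquad(N(\psi)<N\le N_*).$$
By (16), these last functions take values in $[0,2C_1N^{-a/2}]$. Let $b(\psi)=C_1\sum_{N(\psi)<N\le N_*}N^{-a/2}$. Telescoping and (16) give, uniformly in $x\in\mathfrak X$,
$$p(x)+b(\psi)=\sum_{N(\psi)\le N\le N_*}\mathrm E_xg_N(U_N)+O(m^{-a}).\tag{17}$$
At every level we have
$$\|g_N\|_\infty\le CN^{1-a/2},\qquad\int g_N^2\,dM_{\psi,N}\le CN^{-a}.$$
At the first level, the second bound uses $p(y)\le C\kappa^{-a/2}\{1+\kappa(y-u)^2\}$ and $\int(y-u)^4dM_{\psi,N}\le C\kappa^{-2}$.

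By Lemma 4(c), the observations outside $J_0$ contribute at most $Cm^{-5}P_m[h_0/f]$ to $\Delta_Q(q+b)$. By (11), this has mean $O(m^{-4})$. For $x\in J_0$ we have $q=p$. If $M$ is large enough, Chernoff's bound lets us replace $g_N$ by $g_N1_J$ in (17) for such $x$, with total error $O(m^{-2})$.

At level $N$, apply (8) and Lemma 8(b), with $\psi'=\psi\oplus_Ny$, to the measure
$$1\{N(\psi)\le N,\ y\in J\}\,M_{\psi,N}(dy)\,Q(d\psi).$$
By (17) and $p\le q$, the main terms add up to at most $\int H_\psi(q+b)\,dQ+O(m^{-a})$. Since $\epsilon L\le N\le Cm^2$, we have $t_N\le CN(1+\mathcal R)/m$. The error terms therefore add up to at most
$$C\sqrt{\frac{(1+\mathcal R)|Q|}m}\sum_{N\ge\epsilon L}N^{3/4-a/2}+C(1+\mathcal R)L^2m^{1-a}.$$
The dyadic sum is $O(L^{3/4-a/2})$ because $a>3/2$. Taking expectations completes the proof. ∎

### B.2 Redrawing the wide components

For an interval $A\subset K_1$, let $\zeta_A(x)=\mathrm P_x(U_{N_0}\in A)$.

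**Lemma 10.** *Suppose that the data lie in $\mathfrak X_m$. Let $w:\Psi\to[0,1]$ vanish outside $\mathcal W$, and put $k(x,\psi)=w(\psi)\{\zeta_A(x)-H_\psi\zeta_A\}$. There is a random variable $\mathcal R'\ge0$ with $\mathrm E\mathcal R'\le L^C$ such that*
$$t\Lambda(k)\le t^2\Lambda(k^2)+\mathcal R'/m\qquad(|t|\le1/2).$$

**Proof of Lemma 10.** Define $\mathcal V\subset\Psi$ by the following conditions:

- Gaussian: $\kappa\ge e^{-L^4}$ and $\kappa(1+u^2)\le L^4$.
- Gamma: $L^{-4}\le\kappa u\le L^4$ and $e^{-L^4}\le\kappa\le L^4$.
- Beta: both shape parameters lie in $[e^{-L^4},L^4]$.

*Step 1.* For each $\psi\in\mathcal W$ we construct a subprobability measure $\nu_\psi$ on $\mathcal V$ with
$$f_{\nu_\psi}(x)\ge\{1+tk(x,\psi)-m^{-2}\}h(x|\psi)\qquad(x\in\mathfrak X_m).\tag{18}$$
Note that $(1+tk)h$ is a probability density. Also, $1+tk=\mathrm E_xg(U_{N_0})$ for a function $g$ that takes values in $[1/2,3/2]$ and is constant outside $K_1$.

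*Beta kernel.* We have $Z\le C\min\{\kappa u,\kappa(1-u)\}$, so both shapes of $\psi$ lie in $[cm^{-6},N_0]$. Hence (8) represents $(1+tk)h$ exactly as a mixture over $\mathcal V$.

*Gamma kernel.* Suppose first that $\kappa u<L^{-2}$. Then $h(x|\psi)\le CL^{-2}/x$. The Gamma density with shape $1/L$ and rate $m^{-R}$ is at least $c/(Lx)$ on $\mathfrak X_m$, so the point mass at this parameter satisfies (18).

If $\kappa u\ge L^{-2}$, then the inequality $m^{-6}\le C(\kappa x)^{\kappa u}$, valid for some $x\in K$, gives $\kappa\ge e^{-CL^3}$. Let $j_0$ be the least integer above $N_0\max K_1$. Treat the values $N_0U_{N_0}<j_0$ by (8), and use
$$\mathrm P_x(N_0U_{N_0}\ge j_0)=\int_0^{N_0}\frac{(\lambda x)^{j_0}e^{-\lambda x}}{\Gamma(j_0)}\frac{d\lambda}\lambda.$$
This represents $(1+tk)h$ exactly as a mixture of Gamma densities whose shapes and rates exceed those of $\psi$ by amounts in $[0,CL^2]$. All of them lie in $\mathcal V$.

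*Gaussian kernel.* Here $\kappa\ge m^{-12}$ and $\kappa(1+u^2)\le CL^2$. Bounds of this form survive a fixed translation, so we may assume that $K_1=[-y_0,y_0]$. Treat $U_{N_0}\in K_1$ by (8). With $\varphi=\Phi'$ and $T=y_0\sqrt{N_0}\asymp L$, we have
$$\mathrm P_x(U_{N_0}>y_0)=\Phi(m^{-R}x-T)+\int_{m^{-R}}^{\sqrt{N_0}}\lambda x\,\varphi(\lambda x-T)\frac{d\lambda}\lambda,$$
$$\lambda x\,\varphi(\lambda x-T)=\frac1\pi\int(2y-T)e^{-(y-T)^2}e^{-(\lambda x-y)^2}dy.$$
Drop the term $\Phi(m^{-R}x-T)$ and restrict $y$ to $|y-T|\le T/2$. What remains is a positive mixture of the functions $e^{-(\lambda x-y)^2}$. It is at most $\mathrm P_x(U_{N_0}>y_0)+e^{-cL^2}$ everywhere, and at least $\mathrm P_x(U_{N_0}>y_0)-e^{-cL^2}$ on $\mathfrak X_m$.

Each product $e^{-(\lambda x-y)^2}h(x|\psi)$ is a multiple of a Gaussian density with $\kappa'=\kappa+2\lambda^2$ and $\kappa'u'^2\le\kappa u^2+2y^2$. Its parameter therefore lies in $\mathcal V$. The lower tail is symmetric. Dividing the resulting mixture by $1+Ce^{-cL^2}$ gives (18).

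*Step 2.* We verify Lemma 5 with $\mathcal B=\mathcal V$, $\mathcal U=\mathcal V\cup\mathcal W$, $S=\mathfrak X_m$, $e(x)=m^{-5}h_0(x)$ and $n,\lambda\le L^C$.

In the coordinates $(\kappa u,\kappa)$, the set $\mathcal V$ is convex, contains a unit disk, and has diameter $O(L^4)$. The explicit formulas show that on $\mathcal V$ the density of $G_0$ is at least $e^{-L^C}$. They also show that the gradient of $\log h(x|\cdot)$ is at most $e^{L^C}$ there, for $x\in\mathfrak X_m$. This proves condition (b).

Some kernel in $\mathcal V$ has density at least $m^{-C}$ on $\mathfrak X_m$: take $\mathcal N(0,m^{2R})$, the Gamma density of Step 1, or the uniform density. Hence condition (b) also gives $h_0\ge e^{-L^C}$ on $\mathfrak X_m$.

For condition (a), split $\mathfrak X_m$ into $O(L)$ intervals on which $1+|x|$ varies by a factor of at most two. For the three kernels, $\kappa d(u,x)$ equals $\kappa(x-u)^2/2$, $\kappa x+O(L^C)$ and $O(L^C)$, respectively. So for a large constant $C_2$, the function $\kappa d(u,\cdot)+L^{C_2}$ varies by a bounded factor on each interval.

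If $\kappa d\ge L^{C_2}$ throughout an interval, approximate $h$ by zero there. Otherwise $\kappa d\le CL^{C_2}$ on that interval, and we replace the exponential in (4) by its Taylor polynomial of degree $\lceil C'L^{C_2}\rceil$. In both cases the error is at most $e^{-L^{C_2}}Z/v\le m^{-5}h_0$. By (5), the approximants lie in a space of dimension at most $L^C$.

*Step 3.* Under the prior, $G(\cdot|\mathcal U)$ is a Dirichlet process with parameter $\alpha G_0|_{\mathcal U}$, independent of $G|_{\mathcal U^c}$ [10, Chapter 4]. Let $G'$ be an independent copy of it. Then
$$\mathcal I'=\mathrm E_{G'}\prod_i\frac{f_{G|_{\mathcal U^c}}(x_i)+G(\mathcal U)f_{G'}(x_i)}{f(x_i)}$$
has posterior mean one. Apply Lemma 5 to $\nu=\int\nu_\psi\,G(d\psi|\mathcal U)$, taking $\nu_\psi=\delta_\psi$ on $\mathcal V\setminus\mathcal W$.

By (11), the event $\{\max_ih_0(x_i)/f(x_i)\le m^4\}$ fails with probability $O(m^{-2})$. On this event, with $G'$-probability at least $e^{-L^C}$, each factor is at least $(1-C/m)(1+t\bar k_i)$, where $\bar k_i=\mathrm E[k(x_i,\psi_i)|G]$. Hence
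$$\sum_i\log(1+t\bar k_i)\le\max(\log\mathcal I',0)+L^C.$$
Let $\mathcal R'$ be the right side on this event, and $\mathcal R'=m$ otherwise. The lemma follows from $\log(1+y)\ge y-y^2$ and Jensen's inequality. ∎

### B.3 Proof of Theorem 1

**Proof of Theorem 1 (i).** Let $\phi$ be continuous and supported in $K$, with $0\le\phi\le1$. In this paragraph $o(1)$ denotes a term whose absolute value has posterior mean tending to zero, uniformly over the data.

On $\Omega$, Lemma 4(b) and (d) give $\phi(x_i)\le H_{\psi_i}\phi+o(1)$ whenever $\psi_i\notin\mathcal W$. Conditioning on $G$ and using (10), we obtain
$$P_m\phi\le\Lambda(1_{\mathcal W}\phi)+\int_{\mathcal W^c}H_\psi\phi\,dG+o(1).$$
By Chebyshev's inequality, $\mathrm E_x\phi(U_{N_0})\to\phi(x)$ uniformly on $\mathfrak X$. Apply (8) and Lemma 8(b) to the measure $1_{\mathcal W}(\psi)1_K(y)M_{\psi,N_0}(dy)G(d\psi)$, with $g=\phi(y)$. This gives $\Lambda(1_{\mathcal W}\phi)\le\int_{\mathcal W}H_\psi\phi\,dG+o(1)$. Therefore
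$$\mathrm E(P_m\phi-F\phi)_+\to0.$$

Now let $\phi:\mathfrak X\to[0,1]$ be any continuous function, and let $\eta>0$. Choose a continuous compactly supported $0\le\xi\le1$ with $F^c\xi>1-\eta$. Apply the last display to $\xi\phi$ and to $\xi(1-\phi)$. Since $P_m$ converges weakly to $F^c$, we get $|F\phi-F^c\phi|\le2\eta$ with posterior probability tending to one. ∎

**Proof of Theorem 1 (ii) and (iii).** For (iii), shrink $I$ and enlarge $K$ so that $I\subset K$. Suprema below are over the symmetric class of test functions defining $\rho_{a,K}$. This class is bounded in the Hilbert space $\mathcal H$ of absolutely continuous functions vanishing outside $K$, with norm $\|\phi'\|_{L^2}$.

Choose a $C^1$ function $\chi:\Psi\to[0,1]$ with gradient bounded by $C$, equal to one on $K_3\times[2\epsilon L,m^2]$ and supported in $K_4\times[\epsilon L,2m^2]$. Put $w=(1-\chi)1_{\mathcal W}$. For a weight function $\xi$ on $\Psi$, let
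$$\Gamma_\xi(\phi)=\sum_iW_i\,\xi(\psi_i)\{\phi(x_i)-H_{\psi_i}\phi\}.$$
By Lemma 4(b), $1-\chi-w$ vanishes unless $\max_Kh<m^{-6}$ or $\psi\in K_3\times(m^2,\infty)$. In the first case $|H_\psi\phi|\le Cm^{-6}$, and on $\Omega$ no $x_i\in K$ has such a parameter. By Lemma 6, the second case occurs for some $\psi_i$ with probability at most $CL/m$. Hence, by (1),
$$\mathrm E\rho_{a,K}(F,\mathbb B_m)\le\mathrm E\sup_\phi|\Gamma_\chi(\phi)|+\mathrm E\sup_\phi|\Gamma_w(\phi)|+CL/m.\tag{19}$$

*Step 1: the narrow components.* We show, for arbitrary data, that
$$\mathrm E\sup_\phi|\Gamma_\chi(\phi)|\le C\varepsilon_m.\tag{20}$$
For a continuous function $g$, let $A_\psi g=v(u)\sqrt\kappa\int_u^{u+\kappa^{-1/2}}g$. Define
$$r_\phi(x,\psi)=\phi(x)-H_\psi\phi-(A_\psi\phi')\,s_1(x,\psi),\qquad T(g)=\sum_i\chi(\psi_i)(A_{\psi_i}g)\,s_1(x_i,\psi_i).$$

We first remove the randomness of the weights and the allocations. We have
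$$\phi(x)-H_\psi\phi=\int_K\phi'(t)\{H_\psi(-\infty,t]-1(x\le t)\}\,dt,\qquad|A_\psi\phi'|\le C\kappa^{1/4}\|\phi'\|_{L^2}.$$
The squared $L^2(K)$ norm of the expression in braces is at most $C\min(1,|x-u|+\kappa^{-1/2})$. So, as functionals on $\mathcal H$, both $\phi(x)-H_\psi\phi$ and $r_\phi(x,\psi)$ have squared norm at most $C(\kappa^{-1/2}+\kappa^{1/2}d)$ for $x\in J_0$, and at most $C\kappa(1+d)^2$ for all $x$.

By Lemma 4(c) and (11), $\mathrm E\Lambda(\chi\kappa(1+d)^21_{J_0^c})\le Cm^{-4}$. By (6) and Lemmas 6 and 7, with $j=2$ and $t=1/2$,
$$\mathrm E\Lambda(\chi\kappa^{1/2}d)\le CL^{-1/2}+CL^2m^{-1/3}.$$
Therefore (9) gives
$$\mathrm E\sup_\phi|\Gamma_\chi(\phi)-T(\phi')/m-\Lambda(\chi r_\phi)|\le Cm^{-1/2}L^{-1/4}\le C\varepsilon_m.\tag{21}$$

Next we bound $T(\phi')$. If $\|g\|_\infty\le1$, then Lemma 7 applies, with $j=1$ and $t=0$, to a constant multiple of $T(g)$. Thus $\sup_\phi|\mathrm E[T(\phi')|\mathcal C]|\le C\mathrm E[S_0|\mathcal C]$, and $\tilde T(g)=T(g)-\mathrm E[T(g)|\mathcal C]$ has second moment at most $Cm/L$.

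Expand $\phi'=\sum_lc_le_l$ in the trigonometric basis of a fixed interval containing the unit neighborhood of $K_4$. Fix $1/2<\sigma<a-1$. Since $\phi'$ is Hölder of order $a-1$, we have $\sum_l(1+|l|)^{2\sigma}|c_l|^2\le C$. By the Cauchy–Schwarz inequality,
$$\mathrm E\sup_\phi|\tilde T(\phi')|^2\le C\sum_l(1+|l|)^{-2\sigma}\mathrm E|\tilde T(e_l)|^2\le Cm/L.$$
With Lemma 6, this gives
$$\mathrm E\sup_\phi|T(\phi')|/m\le CL^2m^{-2/3}+C(mL)^{-1/2}\le C\varepsilon_m.\tag{22}$$

It remains to bound $\Lambda(\chi r_\phi)$. Since $H_\psi$ has mean $u$, we have $H_\psi\phi=\phi(u)+O(\kappa^{-a/2})$. For $x\in J$, Taylor's theorem and (6) give
$$|r_\phi|\le C\{\kappa^{-a/2}+|x-u|^a+\kappa^{-(a-1)/2}|x-u|\}\le C_3\,\omega.$$
Outside $J$ we have $d\ge1$ and $|r_\phi|\le C(1+d)$, so $|r_\phi|\le C_3\omega$ holds there too. Hence $c(r_\phi+C_3\omega)$ is admissible for a small constant $c$.

Take $Q=\chi G$ in Lemma 9. Since $H_\psi r_\phi=0$, we have $\Delta_Q(r_\phi)=\Lambda(\chi r_\phi)$. By the symmetry of the class,
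$$\sup_\phi|\Lambda(\chi r_\phi)|\le C\{\mathcal E+|\Delta_Q(\omega)|+|\Delta_Q(b)|\}.$$
By (6), $\omega=\kappa^{1-a/2}s_2+\bar\omega(\psi)$ with $\bar\omega=O(\kappa^{-a/2})$. By (10), $\mathrm E|\Delta_Q(\bar\omega)|$ and $\mathrm E|\Delta_Q(b)|$ are at most $Cm^{-1/2}L^{-a/2}$. Jensen's inequality and Lemmas 6 and 7, with $j=2$ and $t=1-a/2$, give
$$\mathrm E|\Lambda(\chi\kappa^{1-a/2}s_2)|\le CL^2m^{-a/3}+Cm^{-1/2}L^{-a/2}.$$
Because $a>3/2$, these bounds and $\mathrm E\mathcal E$ are all $O(\varepsilon_m)$. Together with (21) and (22), this proves (20).

*Step 2: the wide components.* Let the data lie in $\mathfrak X_m$. Put $\zeta=\zeta_{K_1}$, $F_w=\int wH_\psi\,dG$ and $\gamma=\mathrm EF_w\zeta$. By Chernoff's bound, $\zeta\ge1-m^{-5}$ on $K$ and $\zeta\le m^{-5}$ outside $K_2$. We show that
$$\mathrm E\sup_\phi|\Gamma_w(\phi)|\le L^C\big(\sqrt{\gamma/m}+m^{1-a}\big).\tag{23}$$

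In Lemma 10 with $A=K_1$, we have $k^2\le k+2wH_\psi\zeta$. Using both signs of $t$ and then (10), we find for $0<t\le1/2$ that
$$\mathrm E|\Lambda(k)|\le4t(\gamma+C/m)+L^C/(mt).$$
Optimizing over $t$ and using (10) again gives
$$\mathrm E|\Lambda(w\zeta)-F_w\zeta|\le L^C\big(\sqrt{\gamma/m}+1/m\big).\tag{24}$$
In particular, $\mathrm E\Lambda(w1_K)\le L^C(\gamma+1/m)$. Evaluation at $x$ has norm at most $C1_K(x)$ on $\mathcal H$. So by (9) and (1), we may replace $\Gamma_w(\phi)$ by $\Lambda(w\phi)-F_w\phi$, with a uniform error whose mean is bounded as in (24).

By (8) and Lemma 4(b), $\zeta f_{wG}=f_Q$ for a measure $Q$ on $K_3\times(N_0,2N_0]$ with $|Q|=F_w\zeta$. For this measure,
$$\Delta_Q(\phi)=\Lambda(w\phi)-F_w\phi+O(m^{-5}),\qquad\Delta_Q(1)=\Lambda(w\zeta)-F_w\zeta.$$
On $K_3\times(N_0,2N_0]$, the function $N_0^{-a/2}(1+\phi)/4$ is admissible and $b$ is constant. Lemma 9 and symmetry therefore give
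$$\sup_\phi|\Delta_Q(\phi)|\le CN_0\mathcal E+C|\Delta_Q(1)|.$$
With (24), this proves (23). Since $\gamma\le1$, part (ii) follows from (19), (20) and (23).

*Step 3: the gap.* Suppose that the data also avoid $I$. Let $A$ be the middle third of $I$, and $A'$ the middle third of $A$. Then $\zeta_A\le m^{-5}$ at every observation, and $\zeta_A\ge1/2$ on $A'$. Lemma 10 with $t=-1/2$ gives
$$\tfrac12\Lambda(wH_\psi\zeta_A)\le\tfrac14\Lambda(wH_\psi\zeta_A)+\mathcal R'/m+Cm^{-5}.$$
By (10), $\mathrm EF_w(A')\le L^C/m$.

Let $w(\psi)>0$. If $\psi$ satisfies the condition in (13), then $H_\psi(K_2)\le C\sqrt m\,H_\psi(A')$. Otherwise $u\notin K_3$, by the definition of $\chi$, and Lemma 4(a) gives $H_\psi(K_2)\le Cm^{-c}$. Hence
$$\gamma\le L^Cm^{-1/2}+Cm^{-c}.$$
The right side of (23) is then $o(\varepsilon_m)$, and part (iii) follows from (19) and (20). ∎

## C Appendix: Coverage of the CrI and Sharpness

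**Proof of Theorem 2.** Point evaluations are bounded on $\mathcal H$. So (9), and the same variance calculation for $P_m-F^c$, give $\rho_{a,K}(\mathbb B_m,F^c)=O_p(m^{-1/2})$ for compact $K$. Theorem 1(iii) gives $\rho_{a,K}(F,\mathbb B_m)=o_p(m^{-1/2})$. When $F^c$ has compact support, both statements extend to $K=\mathbb R$ by (3). Condition 2 now yields
$$\sqrt m\{\mu(F)-\hat\mu_m\}=\sqrt m(\mathbb B_m-P_m)\phi+o_p(1).$$
Write the $W_i$ as normalized independent exponential variables. Since $\phi$ is bounded, Lindeberg's theorem shows that, given the data, the first term on the right converges in law to $\mathcal N(0,\tau^2)$, almost surely; see also [13]. This proves the first claim.

The second moment of $\sqrt m\{\bar Y_b-\mu(\widetilde F^{(b)})\}$ is at most $C_\sigma^2m/n_b$, which tends to zero uniformly in $b$. The variables $\sqrt m(\bar Y_b-\hat\mu_m)$ are independent given the data. By Chebyshev's inequality, their empirical distribution function converges in probability to $\Phi(\cdot/\tau)$ at each point. Hence their quantiles converge. The coverage statement follows because $\sqrt m(\hat\mu_m-\mu^c)$ converges in law to $\mathcal N(0,\tau^2)$. ∎

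**Proof of Theorem 3.** Choose an integer $A\ge2$ with $(Aa+4)/(3A-2)<\beta$. Take disjoint intervals $I_k$ of length $2^{-k}$, $k\ge k_0$, inside a compact interval $K\subset\mathfrak X$. Divide $I_k$ into cells of length $\ell_k=2^{-Ak}$.

Fix a nonzero smooth function $\xi\ge0$ supported in $(0,1/2)$. On the cell of $I_k$ with left endpoint $x_0$, set
$$f^c(x)=c_0\,2^{-k}\xi\Big(\frac{x-x_0}{\ell_k}\Big),\qquad\phi_1(x)=\ell_k^a\,\xi\Big(\frac{x-x_0}{\ell_k}-\frac12\Big).$$
Set both functions to zero elsewhere, and choose $c_0$ so that $f^c$ integrates to one. Then $f^c$ is continuous, $\|\phi_1\|_a<\infty$, and $F^c\phi_1=0$.

Given $m$, let $k$ be the least integer with $2^{(3A-2)k}\ge m$, and write $\ell=\ell_k$. Then $m\ell^3\le4^{-k}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $m$, every cell of $I_k$ has empirical mass of order $2^{-k}\ell$. In particular, $P_m(I_k)\asymp4^{-k}$. Fix such data.

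For $x\in I_k$, let
$$\mathcal G(x)=\{\psi:h(x|\psi)\ge m^{-6}\}\setminus\big(K_3\times[\ell^{-2}/L,\infty)\big).$$
For $\psi\in\mathcal G(x)$, we have $|\partial_x\log h|\le C/\ell$ on the cell containing $x$. If $u\notin K_3$, this follows from Lemma 4(a). If $u\in K_3$, it follows from $\kappa(x-u)^2\le CL$ and $\kappa<\ell^{-2}/L$. Hence, throughout that cell,
$$f\ge c\int_{\mathcal G(x)}h(x|\psi)\,G(d\psi).\tag{25}$$

By Lemma 6, the expected number of clusters with parameter in $K_3\times[\ell^{-2}/L,\infty)$ is at most $CmL^2\ell^2$. On $\Omega$, Lemma 4(d) shows that each such cluster meets at most $CL$ cells of $I_k$. Therefore
$$\mathrm E\Lambda\big(1\{x\in I_k,\ \psi\notin\mathcal G(x)\}\big)\le CL^3m\ell^32^{-k}+Cm^{-3}=o(4^{-k}).$$
Lemma 8(a) also gives
$$\mathrm EP_m\{x\in I_k:f(x)<8^{-k}\}\le C(8^{-k}+L/m)=o(4^{-k}).$$

By Markov's inequality, with posterior probability tending to one, at least half of the observations in $I_k$ satisfy
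$$\int_{\mathcal G(x_i)}h(x_i|\psi)\,G(d\psi)\ge f(x_i)/2\ge8^{-k}/2.$$
These observations occupy a fixed positive fraction of the cells of $I_k$. By (25),
$$F\phi_1\ge c\,8^{-k}2^{-k}\ell^a\ge c\,m^{-(Aa+4)/(3A-2)}.$$

Finally, let $\phi=\phi_1+\phi_2$, where $\phi_2$ is smooth, is compactly supported in $\mathfrak X$, and has positive variance under $F^c$. By Theorem 1(ii), (9) and the law of the iterated logarithm, $(F-F^c)\phi_2=o(m^{-\beta})$ in posterior probability, almost surely. This proves the first claim.

Under Condition 3, the simulation errors are $o_p(m^{-1/2})$ uniformly in $b$. So the fraction of indices $b$ with $\bar Y_b\le\mu^c$ tends to zero in probability. The lower endpoint of the CrI thus exceeds $\mu^c$ with probability tending to one. ∎
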